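# Second-Order Diffusion Scattering Determines the Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation of graphs should tell different graphs apart. Diffusion scattering is an untrained cascade of wavelets and absolute values that is stable with respect to the diffusion distance. Its average over a random input signal describes the graph itself and does not depend on the labeling of the nodes.

We show that this average loses nothing. As the law of an i.i.d. input varies, the averaged coefficients of order at most two determine every connected weighted graph, while those of order one do not. For unweighted graphs, one fixed law serves all graphs of all sizes. We also bound the wavelet scales required and derive a converse to the stability inequality.

## 1 Introduction

Scattering transforms are convolutional networks whose filters are wavelets chosen in advance (Mallat, 2012). Gama, Ribeiro and Bruna (2018) built such a transform on graphs from diffusion wavelets, and proved that graphs at small diffusion distance have close scattering coefficients. They also proposed a use that needs no data on the nodes: feed the transform an exchangeable random signal and take the expectation. The result is a graph descriptor that can serve, for instance, in the loss of a generative model.

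This paper asks when two graphs have the same descriptor. We have three goals: (i) to decide whether averaged scattering determines the graph, and at what depth; (ii) to find input laws and scales that achieve this; (iii) to bound the diffusion distance by the difference of the coefficients.

For (i), we prove that depth two suffices for all connected weighted graphs without self-loops (Theorem 5.4), and that depth one does not. For (ii), we show that an unweighted graph on $n$ nodes is identified by a single coefficient, viewed as a function of the input law. Apart from complete and complete bipartite graphs, where order one is enough, this coefficient can be taken at any scale beyond $O(\log n)$, with at most $2n^2$ exceptions (Theorem 5.5). Moreover, one perturbed discrete Gaussian law makes the descriptor injective on all connected unweighted graphs (Corollary 5.6). For (iii), we obtain a Hölder inequality (Corollary 5.7).

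Separating graphs with random inputs is not hard when the network may be designed for the task, since the random values act as node identifiers. Here nothing in the network can be designed. Each coefficient we use has one channel, at most two prescribed filters, no bias, and no nonlinearity after pooling. The expectation adds up the outputs of all $n!$ relabelings of the graph. The difficulty is to recover one term from this sum, including for highly symmetric graphs, whose terms share many of their singularities.

## 2 Related Work

Graph scattering was developed by Zou and Lerman (2018), Gama et al. (2018, 2019), Gao et al. (2019) and Perlmutter et al. (2019). Their theory concerns energy, invariance and stability. We know of no earlier proof that an averaged graph scattering transform, of any depth, determines the graph.

The closest work studies graph neural networks (GNNs) with random inputs. Kanatsoulis and Ribeiro (2022) show that output variances under white noise separate graphs with different spectra. Their later work (2024) counts certain substructures. Universality holds for relational pooling (Murphy et al., 2019) and for random node features (Abboud et al., 2021; Gonon et al., 2026), with a network chosen according to the graph size and the target. Welke et al. (2023) obtain completeness in expectation by sampling pattern graphs and counting homomorphisms. Nerem et al. (2026) show that uniformly Lipschitz networks with random features are not universal uniformly in the size.

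Our results give completeness for a prescribed network at its smallest possible depth, without any spectral or genericity assumption. They therefore cover strongly regular graphs, and the graphs of Cai et al. (1992) that defeat any fixed level of the Weisfeiler–Leman hierarchy.

Reading the weights of a piecewise linear network from its bent hyperplanes is an established method (Rolnick and Kording, 2020; Grillo and Montúfar, 2026; Gegenfurtner et al., 2026). Those results concern generic parameters, whereas the weights of our symmetrized network are heavily tied. We combine that viewpoint with iterated jumps along a flag of subspaces, a device from the theory of hyperplane arrangements (Varchenko and Gelfand, 1987).

## 3 Problem Set-up

### 3.1 Diffusion Wavelets and Diffusion Distance

Throughout, graphs are undirected and connected, with node set $V=\{1,\dots,n\}$, $n\ge3$. The weight matrix $W$ is nonnegative with zero diagonal. With degrees $d_k$ and $D=\operatorname{diag}(d_k)$, put

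$$A=D^{-1/2}WD^{-1/2},\qquad \Delta=I-A,\qquad T=\tfrac12(I+A),\qquad v_k=\sqrt{d_k/\mathrm{vol}},$$

where $\mathrm{vol}=\sum_kd_k$. A subscript names the graph when needed. Since $W$ is proportional to $\operatorname{diag}(v)A\operatorname{diag}(v)$, the matrix $A$ determines the weights up to a common factor. We identify graphs that differ only by such a factor.

The matrix $\Delta$ is positive semidefinite with unit diagonal and kernel $\mathbb Rv$. Hence its proper principal submatrices are positive definite. Its columns $\ell_k=\Delta e_k$ satisfy $\sum_kv_k\ell_k=0$ and no other independent relation. For $K\subset V$, write $L_K=\operatorname{span}\{\ell_k:k\in K\}$.

Write $T=\sum_\lambda\lambda E_\lambda$ for the spectral decomposition. The eigenvalues lie in $[0,1]$, and $0$ is one of them exactly when the graph is bipartite (Chung, 1997). Let $\beta_G<1$ be the second largest eigenvalue. Following Coifman and Maggioni (2006) and Gama et al. (2018), the wavelets are

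$$\psi_0=I-T=\tfrac12\Delta,\qquad \psi_j=T^{2^{j-1}}-T^{2^j}\quad(j\ge1).$$

The diffusion distance is $\mathrm d(G,G')=\min_\Pi\|T_G-\Pi^{\mathsf T}T_{G'}\Pi\|$, where $\Pi$ ranges over permutation matrices. It vanishes exactly for isomorphic graphs.

### 3.2 Problem Statement

For a path $\mathbf j=(j_1,\dots,j_m)$, the scattering coefficient of order $m$ is

$$f_G^{\mathbf j}(x)=\big\langle v,\ |\psi_{j_m}\cdots|\psi_{j_2}|\psi_{j_1}x||\cdots|\big\rangle ,$$

with entrywise absolute values. For a law $\mu$ on $\mathbb R$ with finite first moment, the averaged coefficient is

$$\Phi_G^{\mathbf j}(\mu)=\mathbb E_{x\sim\mu^{\otimes n}}\,f_G^{\mathbf j}(x).$$

We say that $\mathbf j$ *separates* $G$ and $G'$ if $\Phi_G^{\mathbf j}(\mu)\ne\Phi_{G'}^{\mathbf j}(\mu)$ for some $\mu$. The question is whether every pair with $\mathrm d(G,G')>0$ is separated, and by which paths and laws. Our positive results use only i.i.d. inputs. Our negative results hold for all exchangeable inputs.

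## 4 Averaged Diffusion Scattering

An exchangeable input sees only the symmetrization

$$\bar f_G^{\mathbf j}(x)=\frac1{n!}\sum_\Pi f_G^{\mathbf j}(\Pi x),$$

which is also the average of $f_H^{\mathbf j}(x)$ over the relabelings $H$ of $G$. The next lemma shows that i.i.d. inputs see all of it.

Draw $\xi_k$, $k\in\mathbb Z$, independently and uniformly from $[1,2]$, once and for all. Let $\mu_\xi$ be the law on $\mathbb Z$ with $\mu_\xi(k)\propto\xi_ke^{-k^2}$.

**Lemma 4.1.** *Let $g:\mathbb R^n\to\mathbb R$ be continuous, symmetric and positively homogeneous of degree one.*

*(a) For $x\in\mathbb R^n$ and $\emptyset\ne K\subset V$, let $\mu_K$ be the empirical law of $(x_k)_{k\in K}$. Then*

$$n!\,g(x)=\sum_{K\neq\emptyset}(-1)^{n-|K|}\,|K|^n\,\mathbb E_{\mu_K^{\otimes n}}\,g .$$

*(b) If $g\not\equiv0$, then $\mathbb E_{\mu_\xi^{\otimes n}}\,g\ne0$ for almost every $\xi$.*

Thus $\mathbf j$ separates $G$ and $G'$ if and only if $\bar f_G^{\mathbf j}\ne\bar f_{G'}^{\mathbf j}$. In that case some law with at most $n$ atoms detects the difference, and so does almost every $\mu_\xi$. It remains to rule out linear relations among the functions $f_H^{\mathbf j}$ of *labeled* graphs.

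## 5 Completeness of Graph Diffusion Scattering

### 5.1 Rigidity of Diffusion Wavelets

Nested spans of Laplacian columns determine both the columns and the nodes they belong to.

**Lemma 5.1.** *Let $k_1,\dots,k_r$ be distinct nodes of $G$, with $r\le n-2$. Put $L_m=L_{\{k_1,\dots,k_m\}}$ and $L_0=\{0\}$. Let $H$ be a graph on $V$ such that, for each $1\le m\le r$, some column of $\Delta_H$ lies in $L_m\setminus L_{m-1}$. Then $\Delta_He_{k_m}=\ell_{k_m}$ for all $m\le r$.*

We also need a wavelet whose shape changes with the scale. Call a node $i$ *active* if $E_\lambda e_i\ne0$ for at least two $\lambda\in(0,1)$. Call a graph *flat* if it has no active node. Say that $k$ is *hidden from $i$* if $(E_\lambda)_{ki}=0$ for all $\lambda\in(0,1)$. For $X\subset V$, let $v_X$ equal $v$ on $X$ and zero elsewhere.

**Lemma 5.2.** *(a) In a non-bipartite graph, no node is hidden from any node. If the graph is flat, it is the unweighted complete graph.*

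*(b) Let $G$ be bipartite with sides $X,Y$. Then $G$ is flat if and only if $A=2(v_Xv_Y^{\mathsf T}+v_Yv_X^{\mathsf T})$. In particular, weighted stars are flat. If $G$ is not flat and $k$ is hidden from $i\in X$, then $k\in Y$ and $A_{ik}=2v_iv_k>0$.*

### 5.2 Completeness at Order Two

Fix a finite family $\mathcal F$ of distinct graphs on $V$, and a member $G$. For an ordered triple $(p,a,b)$ of distinct nodes and $\theta>0$, put

$$R=\{p,a,b\},\qquad y_\theta=v_a\ell_a-\theta v_b\ell_b .$$

Let $\Theta$ be the set of $\theta>0$ for which, for some triple and some $H\in\mathcal F$, one of the following holds:

- **(E1)** $y_\theta\in L_{V\setminus R}+\mathbb R\ell'$ for a column $\ell'$ of $\Delta_H$;
- **(E2)** $\langle y_\theta,v_H\rangle=0$ and $\langle\ell_b,v_H\rangle\ne0$;
- **(E3)** $\theta=v_a^2/v_b^2$.

The vectors $\ell_a,\ell_b$ are independent modulo $L_{V\setminus R}$, so each instance of these conditions has at most one solution. Therefore

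$$|\Theta|\le n^3\big((n+1)|\mathcal F|+1\big).\tag{1}$$

The set $\Theta$ does not depend on the scale, whereas the creases of the second layer move with the scale. The following proposition shows that a crease avoiding $\Theta$ can be cancelled only by a graph that shares specified Laplacian columns with $G$.

**Proposition 5.3.** *Assume $G$ is not flat. Let $j\ge1$, $i\in V$, $c=\psi_je_i$ and $h_k=c_k/v_k$. Suppose a triple $(p,a,b)$ satisfies*

$$(h_a+h_p)(h_b+h_p)<0,\qquad \theta:=-\frac{h_b+h_p}{h_a+h_p}\notin\Theta,\tag{2}$$

*and suppose that either $c_p=0$ or $c$ has no zero entry. Put $S=\{k\notin R:c_k\ne0\}$. If $\sum_{H\in\mathcal F}\alpha_Hf_H^{(0,j)}\equiv0$ with $\alpha_G\ne0$, then some $H\in\mathcal F\setminus\{G\}$ satisfies*

$$\Delta_He_k=\ell_k\quad(k\in S),\qquad \langle\ell_k,v_H\rangle=0\quad(k\in S\cup\{a,b\}).\tag{3}$$

For a suitable node and triple, (3) forces $H=G$. This contradiction gives the main result.

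**Theorem 5.4.** *For every $n$ there is $N(n)$ with the following property. Let $G,G'$ be weighted graphs on $n$ nodes with $\mathrm d(G,G')>0$, and let $\beta=\max(\beta_G,\beta_{G'})$.*

*(a) If both graphs are flat, the path $(0)$ separates them.*

*(b) Otherwise, the path $(0,j)$ separates them for all but at most $N(n)$ of the scales $j\ge1$ with $\beta^{2^{j-1}}\le\frac12$.*

*In particular, the averaged coefficients of order at most two determine the graph up to isomorphism.*

For unweighted graphs, an arithmetic argument gives polynomial bounds and handles all competing graphs at once.

**Theorem 5.5.** *There is an absolute constant $C$ with the following property. Let $G$ be an unweighted graph on $n$ nodes that is neither complete nor complete bipartite. For all but at most $2n^2$ scales $j$ with $2^j\ge Cn^5\log n$,*

$$\bar f_G^{(0,j)}\notin\operatorname{span}\big\{\bar f_H^{(0,j)}:\ H\text{ unweighted on }V,\ H\not\cong G\big\}.$$

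*Remark:* The exceptional scales are those at which an entry of one column of $\psi_j$ happens to vanish. The proof applies to $T^t-T^{2t}$ for any integer $t\ge1$. If non-dyadic times are allowed, some $t=O(n^5\log n)$ therefore always works.

**Corollary 5.6.** *(a) For almost every $\xi$, the map*

$$G\longmapsto\big(\Phi_G^{(0)}(\mu_\xi),\ \Phi_G^{(0,1)}(\mu_\xi),\ \Phi_G^{(0,2)}(\mu_\xi),\dots\big)$$

*is injective on isomorphism classes of unweighted graphs of all sizes.*

*(b) Every real isomorphism invariant of unweighted graphs on $n$ nodes is exactly a finite linear combination of averaged coefficients of order at most two, taken at finitely supported laws.*

### 5.3 From Completeness to a Converse of Stability

Stability bounds the difference of coefficients in terms of the diffusion distance. Theorem 5.4 yields an inequality in the other direction.

**Corollary 5.7.** *For every $n$ and $\varepsilon\in(0,1)$ there are $J,C,\tau>0$ such that any two graphs on $n$ nodes, each with $\beta\le1-\varepsilon$ and $\min_kv_k\ge\varepsilon$, satisfy*

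$$\mathrm d(G,G')\le C\Big(\max_{\mathbf j}\ \sup_\mu\ \big|\Phi_G^{\mathbf j}(\mu)-\Phi_{G'}^{\mathbf j}(\mu)\big|\Big)^{\tau}.$$

*Here $\mathbf j$ ranges over $(0),(0,1),\dots,(0,J)$, and $\mu$ over laws on $[-1,1]$ with at most $n$ atoms.*

## 6 Examples

Three examples show that both the second layer and the coarse scales are needed. Each holds for every integrable exchangeable input.

**Order one fails at all scales.** The $4\times4$ rook graph and the Shrikhande graph are non-isomorphic strongly regular graphs with parameters $(16,6,2,2)$. On both, $\psi_j=a_jI+b_jW+c_j\mathbf 1\mathbf 1^{\mathsf T}$ with the same constants. All rows of $\psi_j$, in either graph, are thus rearrangements of one vector. Since $v$ is constant, the averaged coefficients of orders zero and one coincide.

**Logarithmically many scales are needed.** In a cubic graph, the term of $f_G^{\mathbf j}$ at a node depends only on the ball of radius $\varrho=\sum_l2^{j_l}$ around it, and on the signal there. Its expectation depends only on the rooted isomorphism type of that ball.

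The prism and the Möbius ladder on $n$ nodes are not isomorphic, because exactly one of them is bipartite. All their balls are isomorphic when $2\varrho+1<n/2$. Separating them at order two with scales at most $J$ therefore requires $2^J\ge(n-2)/8$. The threshold on $j$ in Theorem 5.5 is thus optimal up to a constant factor.

**The spectral cutoff loses information.** Gama et al. (2018) suggest stopping at scale $1+\lceil\log_2(-1/\log_2\beta)\rceil$. This is at most $7$ when $\beta\le0.98$.

A uniformly random cubic graph has second adjacency eigenvalue at most $2\sqrt2+o(1)$ with probability tending to one (Friedman, 2008), which gives $\beta<0.98$. Its girth exceeds any fixed bound with probability bounded away from zero, and there are $n^{(3/2+o(1))n}\gg n!$ labeled cubic graphs (Bollobás, 1980). So there are non-isomorphic cubic graphs of equal size with $\beta<0.98$ and arbitrarily large girth. By locality, the averaged transform with this cutoff is incomplete at every fixed depth.

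## 7 Conclusions

Averaged diffusion scattering determines the graph, and two is the least depth at which it does. A loss built from the coefficients in Corollary 5.7 vanishes only at the target graph, within the class considered there.

These statements concern exact expectations. The differences may be extremely small, and we obtain no efficient isomorphism test. The constants in Corollary 5.7 depend on $n$ and are not explicit. Two questions remain open: whether standard Gaussian input alone suffices, and whether the exceptional scales in Theorem 5.5 can be removed. At present, the number of dyadic scales needed for unweighted graphs lies between $\log_2n-O(1)$ and $2n^2+O(\log n)$.

## A Proof of Lemma 4.1

Part (a) is the classical polarization identity. We have

$$|K|^n\,\mathbb E_{\mu_K^{\otimes n}}g=\sum_{\sigma:V\to K}g(x_{\sigma(1)},\dots,x_{\sigma(n)}).$$

Inclusion–exclusion over $K$ retains exactly the bijections $\sigma$, each of which contributes $g(x)$.

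For (b), continuity and homogeneity give $x^0\in\mathbb Z^n$ with $g(x^0)\ne0$. Up to a positive factor, the expectation is the absolutely convergent sum $\sum_{x\in\mathbb Z^n}g(x)\prod_k\xi_{x_k}e^{-x_k^2}$. Condition on the $\xi_m$ with $|m|>\|x^0\|_\infty$. The sum becomes a polynomial in finitely many remaining variables. By symmetry, the coefficient of the degree-$n$ monomial $\prod_k\xi_{x_k^0}$ is a positive multiple of $g(x^0)$. A nonzero polynomial vanishes only on a null set. ∎

## B Proof of Lemma 5.1

We argue by induction on $m$. Suppose the columns of $\Delta$ and $\Delta_H$ indexed by $K=\{k_1,\dots,k_{m-1}\}$ agree. By symmetry, so do the corresponding rows. Let $k=k_m$, and choose $u$ with $\Delta_He_u\in L_m\setminus L_{m-1}$. Then $u\notin K$.

The map $\Gamma y=y-\Delta_{V,K}\Delta_{K,K}^{-1}\,y|_K$ has kernel $L_K$. It is the identity if $K=\emptyset$. Put $M=\Gamma\Delta$ and $M'=\Gamma\Delta_H$. On $V\setminus K$, these are the Schur complements of the block indexed by $K$. Since $M'-M=\Delta_H-\Delta$, they have the same diagonal. The choice of $u$ gives $M'e_u=\gamma Me_k$ with $\gamma\ne0$.

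Suppose $u\ne k$. Then $M_{uu}=\gamma M_{uk}$ and $M'_{ku}=\gamma M_{kk}$, so

$$M_{uu}M_{kk}=M_{uk}M'_{ku}.$$

But $K\cup\{k,u\}$ is a proper subset of $V$, so the $\{k,u\}$ blocks of $M$ and $M'$ are positive definite. Both $|M_{uk}|$ and $|M'_{ku}|$ are therefore less than $\sqrt{M_{uu}M_{kk}}$, a contradiction.

Hence $u=k$. Comparing diagonal entries gives $\gamma=1$, and so $\Delta_He_k=\Delta e_k$. ∎

## C Proof of Lemma 5.2

(a) The matrix $\sum_{0<\lambda<1}E_\lambda=I-vv^{\mathsf T}$ has no zero entry, so no node is hidden. If $G$ is flat, every $e_i-v_iv$ is an eigenvector of $A$. No two of these vectors are orthogonal, so they share one eigenvalue $\sigma<1$. Thus $A=\sigma I+(1-\sigma)vv^{\mathsf T}$. The zero diagonal forces $v$ to be constant.

(b) Let $\Sigma$ be diagonal, with entries $1$ on $X$ and $-1$ on $Y$. Since $\Sigma T\Sigma=I-T$,

$$E_{1-\lambda}=\Sigma E_\lambda\Sigma.\tag{4}$$

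So $i$ is active exactly when $E_\lambda e_i\ne0$ for some $\lambda\in(\frac12,1)$. Flatness therefore means that the spectrum lies in $\{0,\frac12,1\}$. Equivalently, $A=E_1-E_0=2(v_Xv_Y^{\mathsf T}+v_Yv_X^{\mathsf T})$. A star has $\operatorname{rank}A=2$, so it is flat.

If $G$ is not flat, then $|X|\ge2$. As $\|v_X\|^2=\frac12$, the matrix

$$\sum_{0<\lambda<1}E_\lambda=I-2v_Xv_X^{\mathsf T}-2v_Yv_Y^{\mathsf T}$$

has no zero entry in $X\times X$. A node $k$ hidden from $i\in X$ thus lies in $Y$, and $A_{ik}=(E_1-E_0)_{ik}=2v_iv_k$. ∎

## D Proof of Proposition 5.3

Write $\psi=\psi_j$, which is positive semidefinite, and let $\circ$ denote the entrywise product. Call $s\in\{\pm1\}^V$ *admissible* if $s_a=s_b=1$ and $s_p=-1$. Define

$$z=\frac{\theta}{v_a}e_a+\frac1{v_b}e_b-\frac{1+\theta}{v_p}e_p .$$

Then $\langle v,z\rangle=0$, and $\langle c,|z|\rangle=0$ by (2). For admissible $s$ we have $s\circ z=|z|$. Also, the restrictions of $s\circ c$ and $v$ to $R$ are linearly independent, because $h_a\ne-h_p$.

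**Step 1: a crease that $G$ does not cancel by itself.** We claim that some admissible $s$ has the following property. If a sign vector $s'$ agrees with $s$ outside $S$, and

$$s'\circ\psi e_u=\gamma\,s\circ c+\delta v\tag{5}$$

for some node $u$, some $\gamma\ne0$ and some $\delta$, then $s'=s$.

Restricting (5) to $R$ shows that $(\gamma,\delta)$ depends only on $u$. For $u=i$ it is $(1,0)$.

Suppose $\delta=0$. Entries $i$ and $u$ of (5) give $|\psi_{iu}|=|\gamma|\psi_{ii}$ and $\psi_{uu}=|\gamma||\psi_{iu}|$. Hence $\psi_{iu}^2=\psi_{ii}\psi_{uu}$. Since $\psi$ is positive semidefinite and $c\ne0$, the vector $\psi e_u$ is a multiple of $c$. As $c$ does not vanish identically on $R$, that multiple is $\gamma$. So $s'=s$ on $S$, as required.

Suppose $\delta\ne0$. For $k\in S$, the equation $|\psi_{ku}|=|\gamma s_kc_k+\delta v_k|$ determines $s_k$. For $k\notin R\cup S$, the equation $s_k\psi_{ku}=\delta v_k$ determines $s_k$. Each such node $u$ therefore excludes at most one admissible $s$.

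To count these nodes, pair (5) with $z$, which gives $(\psi|z|)_u=0$. We check that $\psi|z|\ne0$. The kernel of $\psi$ is $\mathbb Rv$, or $\operatorname{span}(v_X,v_Y)$ if $G$ is bipartite. In the latter case $n\ge4$, since $G$ is not a star. In both cases, a kernel vector with support exactly $R$ is proportional to $v$ on $R$. For $|z|$, this would give (E3).

The nonzero vector $\psi|z|$ is orthogonal to $v$, so it has at most $n-2$ zero entries. One of them is at $i$. Thus at most $n-3$ of the $2^{n-3}$ admissible vectors are excluded, which proves the claim.

Fix such an $s$, and put $w=\Delta(s\circ c)$. Modulo $L_S$,

$$w\equiv c_a\ell_a+c_b\ell_b-c_p\ell_p\equiv(h_a+h_p)\,y_\theta .\tag{6}$$

The second congruence is immediate if $c_p=0$. Otherwise $S=V\setminus R$, and it follows from $\sum_kv_k\ell_k=0$. In particular $w\notin L_S$. Since (E1) fails, we have for every $H\in\mathcal F$:

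$$\text{if a column of }\Delta_H\text{ lies in }\gamma w+L_S,\text{ then }\gamma=0.\tag{7}$$

**Step 2: the kink across $Z_0=w^\perp$.** For $H\in\mathcal F$ and a sign vector $s'$, define

$$\chi_{H,s'}(x)=\prod_{k\in V}\mathbf 1\big[s'_k(\Delta_Hx)_k>0\big],\qquad w_{H,s',u}=\Delta_H(s'\circ\psi_He_u).$$

Where $\chi_{H,s'}=1$, we have $2f_H^{(0,j)}(x)=\sum_u(v_H)_u|\langle w_{H,s',u},x\rangle|$. Let $\kappa(H,s')\ge0$ be the sum of $(v_H)_u|\gamma_u|$ over those $u$ for which $w_{H,s',u}=\gamma_uw$ with $\gamma_u\in\mathbb R$.

By (7), no entry of $\Delta_Hx$ vanishes identically on $Z_0$. Take $x\in Z_0$ outside a suitable finite union of hyperplanes of $Z_0$, and let $s'$ be the sign vector of $\Delta_Hx$. Near $x$, the function $2f_H^{(0,j)}$ is linear plus $\kappa(H,s')|\langle w,\cdot\rangle|$. The assumed relation therefore gives, at all such $x$,

$$\sum_{H,s'}\alpha_H\,\kappa(H,s')\,\chi_{H,s'}(x)=0.\tag{8}$$

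**Step 3: iterated jumps.** Enumerate $S=\{k_1,\dots,k_r\}$, where $0\le r\le n-3$. With $L_m$ as in Lemma 5.1, let $Z_m=(\mathbb Rw+L_m)^\perp$. Each $Z_m$ is a hyperplane of $Z_{m-1}$.

On each $Z_m$, consider the functions that are locally constant outside finitely many hyperplanes. Identify two of them if they agree outside finitely many hyperplanes. Choose $q_m\in Z_{m-1}$ with $\langle\ell_{k_m},q_m\rangle>0$. The jump

$$(\partial_mg)(x)=\lim_{\epsilon\downarrow0}\big(g(x+\epsilon q_m)-g(x-\epsilon q_m)\big),\qquad x\in Z_m,$$

is a well-defined linear map from such functions on $Z_{m-1}$ to such functions on $Z_m$.

For a product of indicators of half-spaces, the jump is zero unless $Z_m$ bounds one of the half-spaces. In that case it is $0$ or $\pm1$ times the product of the indicators whose boundary is not $Z_m$. We apply $\partial=\partial_r\cdots\partial_1$ to (8), with $\partial$ the identity if $r=0$.

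Consider first the terms with $H=G$. By (7) and the independence of proper subsets of columns, $\ell_k$ is orthogonal to $Z_m$ only for $k\in\{k_1,\dots,k_m\}$. Hence

$$\partial\chi_{G,s'}(x)=\prod_{k\in S}s'_k\ \prod_{k\notin S}\mathbf 1\big[s'_k(\Delta x)_k>0\big].$$

As $x$ ranges over $Z_r$, the vector $\Delta x$ ranges over all vectors that vanish on $S$ and are orthogonal to $v$ and $s\circ c$. The vector $z$ is one of them. Since $v$ and $s\circ c$ are independent on $R$, we may give $z$ arbitrary small entries outside $R\cup S$ and restore both orthogonality relations by a small change on $R$. So $\Delta x$ has the signs of $s$ outside $S$ on a nonempty open subset of $Z_r$.

On that subset, only vectors $s'$ agreeing with $s$ outside $S$ contribute. For these, $\kappa(G,s')>0$ implies (5), and hence $s'=s$. The terms with $H=G$ thus sum to $\pm\alpha_G\kappa(G,s)$. This is nonzero because $\kappa(G,s)\ge v_i$.

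**Step 4: the cancelling graph.** It follows that some $H\ne G$ and some $s'$ satisfy $\kappa(H,s')>0$ and $\partial\chi_{H,s'}\ne0$. The latter requires, for each $m$, a column of $\Delta_H$ in

$$(\mathbb Rw+L_m)\setminus(\mathbb Rw+L_{m-1}).$$

By (7), this column lies in $L_m\setminus L_{m-1}$. Lemma 5.1 gives the first half of (3), and hence $v_H\perp L_S$.

Since $\kappa(H,s')>0$, the vector $w$ lies in the range of $\Delta_H$, so $w\perp v_H$. By (6), $y_\theta\perp v_H$. As (E2) fails, $\ell_b\perp v_H$, and then also $\ell_a\perp v_H$. ∎

## E Proof of Theorem 5.4

**Part (a).** The function $\bar f_G^{(0)}$ is a positive combination of the functions $|\langle\Pi\ell_k,\cdot\rangle|$. Its set of nondifferentiability determines the lines $\mathbb R\,\Pi\ell_k$. The $2\times2$ principal submatrices of $\Delta$ are positive definite, so the diagonal entry $1$ is the unique entry of largest modulus in $\ell_k$. We thus recover the set of all vectors $\Pi\ell_k$.

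For each such vector, record the multiset of moduli of its negative entries, scaled to unit Euclidean norm. The complete graph gives one record, of size $n-1$. A flat bipartite graph gives the nonzero entries of $\sqrt2v_X$ and of $\sqrt2v_Y$. These form either two distinct records or one record of size $n/2\ne n-1$. By Lemma 5.2, the records determine a flat graph up to isomorphism.

**Part (b).** Let $\mathcal F$ consist of the distinct relabelings of $G$ and $G'$. By (1), $|\Theta|$ is bounded in terms of $n$. The two orbits are disjoint. So if $(0,j)$ does not separate the graphs, there is a relation $\sum_H\alpha_Hf_H^{(0,j)}\equiv0$ with every $\alpha_H\ne0$.

Write $t=2^{j-1}$ and $\omega_t(\lambda)=\lambda^t-\lambda^{2t}$, so that

$$c=\psi_je_i=\sum_{0<\lambda<1}\omega_t(\lambda)E_\lambda e_i .$$

We use the following fact.

**(Z)** If the real numbers $a_\lambda$ are not all zero, then $\sum_{0<\lambda<1}a_\lambda\omega_t(\lambda)$ vanishes for fewer than $2n$ values of $t$.

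Indeed, the largest $\lambda$ with $a_\lambda\neq0$ dominates as $t\to\infty$, so the sum is not identically zero. It has fewer than $2n$ exponential terms, and Rolle's theorem bounds its zeros by their number.

*Case 1: one of the graphs, say $G$, has an active node $i$ from which no node is hidden.* We prove two claims. Both hold for any finite family $\mathcal F$ containing $G$.

*Claim 1. If $c$ has no zero entry and some triple satisfies (2), then every relation has $\alpha_G=0$.*

Otherwise Proposition 5.3 gives $H\ne G$ satisfying (3) with $S=V\setminus R$. The vector $\Delta v_H$ vanishes outside $p$ and is orthogonal to $v$. It is therefore zero, so $v_H=v$.

The matrix $A_H-A$ is supported on the off-diagonal entries of $R\times R$ and annihilates $v$. The numbers $\eta_{kl}=v_k(A_H-A)_{kl}v_l$ thus satisfy

$$\eta_{pa}+\eta_{pb}=\eta_{pa}+\eta_{ab}=\eta_{pb}+\eta_{ab}=0 .$$

All three vanish, so $H=G$, a contradiction.

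*Claim 2. If no triple satisfies (2), then $h$ lies on one of finitely many lines. These lines do not depend on $j$, and their number is bounded in terms of $n$ and $|\Theta|$.*

Put $\pi_k=v_k^2$. Then $h\ne0$ and $\sum_k\pi_kh_k=0$. Also $\pi_k<\frac12$, since $G$ has no self-loops and is not a star. Call $p$ *mixed* if the numbers $g_k=h_k+h_p$, $k\ne p$, include a positive and a negative one.

Suppose $p$ is mixed, and rescale $h$ so that one positive $g_a$ equals $1$. Since (2) always fails, every negative $g_b$ equals $-\theta$ for some $\theta\in\Theta$. Comparing with one such $g_b$, every positive $g_k$ equals $\theta\theta'$ with $\theta,\theta'\in\Theta$. These values determine $h$, because

$$(1-2\pi_p)\,h_p=\sum_{k\ne p}\pi_kg_k .\tag{9}$$

Suppose no node is mixed. Let $h_u>0$ and $h_l<0$ be the largest and smallest entries. After changing the sign of $h$ if necessary, assume $h_u+h_l\ge0$. Some $k\ne l$ has $h_k+h_l<0$, since otherwise $\sum_k\pi_kh_k\ge(1-2\pi_l)|h_l|>0$. As $l$ is not mixed, $h_u+h_l=0$. Any $k$ with $|h_k|<h_u$ would now be mixed. So $h$ is a multiple of a sign vector, and Claim 2 follows.

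By (Z), $c$ has a zero entry at fewer than $2n^2$ scales. Since $i$ is active, the vectors $E_\lambda e_i$ with $0<\lambda<1$ do not lie on one line. Given a line through the origin, choose a linear form that vanishes on it but not on all these vectors. Then (Z) shows that $c$ lies on that line at fewer than $2n$ scales. Claims 1 and 2 now settle Case 1.

*Case 2: neither graph has such a node.* By Lemma 5.2(a), every member of $\mathcal F$ is bipartite or complete. One of the two graphs, say $G$, is bipartite and not flat. Take an active node $i\in X$. The set $O$ of nodes hidden from $i$ is nonempty and consists of neighbors of $i$ in $Y$.

Discard the scales at which $c_k=0$ for some $k\notin O$. Also discard those at which $h_b+\theta h_a=0$ for some $a\in X$, $b\in Y\setminus O$ and $\theta\in\Theta$. Fact (Z) applies to the second condition as well. To see this, choose $\lambda\in(0,1)$ with $(E_\lambda)_{bi}\ne0$. By (4), $\lambda\neq\frac12$, and the coefficients of $\omega_t(\lambda)$ and $\omega_t(1-\lambda)$ are

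$$\pm(E_\lambda)_{bi}/v_b+\theta\,(E_\lambda)_{ai}/v_a ,$$

which cannot both vanish. So the number of discarded scales is bounded in terms of $n$.

Take a remaining scale with $\beta^t\le\frac12$. Then $\omega_t$ is strictly increasing on $[0,\beta]$, and (4) gives

$$(Ac)_i=\sum_{1/2<\lambda<1}(2\lambda-1)\big(\omega_t(\lambda)-\omega_t(1-\lambda)\big)(E_\lambda)_{ii}>0 .$$

Hence some neighbor $b$ of $i$ has $c_b>0$. Since $c_i>0$ and $c\perp v_X$, some $a\in X\setminus\{i\}$ has $c_a<0$. Any $p\in O$ completes a triple satisfying (2) with $c_p=0$. If the relation held, Proposition 5.3 would give $H\ne G$ satisfying (3) with $S=V\setminus(O\cup\{a,b\})$.

Since $i\in S$, the node $i$ has the same neighbors in $H$ as in $G$. They do not include $a$, so $H$ is not complete and must be bipartite. They do include $O\cup\{b\}$, so this set spans no edge in either graph. Thus $A_H$ and $A$ can differ only between $a$ and $O\cup\{b\}$. In particular $H$ has sides $X,Y$, and $\sum_{k\in X}(v_H)_k^2=\frac12$.

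By (3), $(Av_H)_k=(v_H)_k$ for all $k\in X$. Consequently

$$\langle v_H,Av_H\rangle=2\sum_{k\in X}(v_H)_k(Av_H)_k=1,$$

and so $v_H=v$. For $k\ne a$, row $k$ of $(A_H-A)v=0$ now gives $(A_H)_{ka}=A_{ka}$. Hence $H=G$, a contradiction. ∎

## F Proof of Theorem 5.5

Let $\mathcal F$ be the family of all unweighted graphs on $V$. By Claim 1 of Appendix E, it suffices to find $i$ such that, at the stated scales, $c=\psi_je_i$ has no zero entry and some triple satisfies (2). All implied constants are absolute.

**Step 1: choice of $i$.** If $G$ is not bipartite, choose distinct nonadjacent nodes $i,k$.

If $G$ is bipartite with $m$ edges, we choose $i$ on a side $X$ such that $d_i<|Y|$ and $d_id_l<m$ for all $l\in Y$. If some side has unequal degrees, call it $X$ and take $i$ of minimum degree in $X$. Then $d_i<m/|X|\le|Y|$ and $d_l\le|X|$. Otherwise, since $G$ is not complete bipartite, any $i\in X$ has $d_i=m/|X|<|Y|$ and $d_l<|X|$.

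By Lemma 5.2(b), a node $l$ hidden from $i$ would satisfy $d_id_l=m$, so there is none. Choose $k\in Y$ not adjacent to $i$.

In both cases, put $y=\sum_{0<\lambda<1}E_\lambda e_i$. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues present in $y$, so that $\|(T-\lambda_-)y\|\le\lambda_+-\lambda_-$.

- In the bipartite case, $y=e_i-2v_iv_X$, and entry $k$ of $(T-\lambda_-)y$ is $-v_iv_k$.
- Otherwise $y=e_i-v_iv$, and that entry is $-(1-\lambda_-)v_iv_k$. Here $\lambda_-<\frac12$, because $\langle Ay,y\rangle=-v_i^2<0$.

Since $v_iv_k\ge n^{-2}$, we obtain

$$\lambda_+-\lambda_-\ge\frac1{2n^2}.\tag{10}$$

So $i$ is active and no node is hidden from it. By (Z), $c$ has a zero entry at fewer than $2n^2$ scales.

**Step 2: rational elements of $\Theta$ have numerator and denominator $e^{O(n\log n)}$.** This is clear for (E3). For the other conditions, let $B=D-W$ and $\Lambda=D^{1/2}D_H^{-1/2}$. The vector $y_\theta$ is a positive multiple of $D^{-1/2}B(e_a-\theta e_b)$.

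Under (E2), $\theta$ is a ratio of two entries of $B\Lambda^{-1}\mathbf 1$.

Under (E1), the coefficient of $\ell'$ is nonzero. Hence $\Lambda B_He_u=B\eta$ for some node $u$ and some vector $\eta$ with $\eta_p=0$, $\eta_a\ne0$ and $\eta_b=-\theta\eta_a$. Delete row and column $p$ of $B$ and solve by Cramer's rule. The cofactors are integers of modulus at most $(2n)^n$.

Each diagonal entry of $n!\,\Lambda^{\pm1}$ is an integer of size at most $n\cdot n!$ times the square root of a squarefree integer. In both cases, therefore,

$$\theta=\frac{\sum_rm_r\sqrt r}{\sum_rm'_r\sqrt r},$$

with $r$ squarefree and integers $m_r,m'_r$ of size $e^{O(n\log n)}$. These square roots are linearly independent over $\mathbb Q$. If $\theta$ is rational, it equals $m_r/m'_r$ for any $r$ with $m'_r\ne0$.

**Step 3: spectral components of integer vectors.** The matrix $P=D^{-1/2}TD^{1/2}=\frac12(I+D^{-1}W)$ is self-adjoint for $\langle x,y\rangle_D=\sum_kd_kx_ky_k$. With $q=2\cdot n!$, the matrix $qP$ has integer entries.

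Let $x\in\mathbb Z^n\setminus\{0\}$ have $r$ nonzero spectral components $x^\lambda$ with respect to $P$. The Gram determinant of $x,Px,\dots,P^{r-1}x$ equals

$$\prod_\lambda\|x^\lambda\|_D^2\ \prod_{\lambda<\lambda'}(\lambda-\lambda')^2 ,$$

with products over these components. It is a positive element of $q^{-r(r-1)}\mathbb Z$, and the second product is at most one. Every nonzero component thus satisfies

$$q^{-n^2}\|x\|_D^{-n}\le\|x^\lambda\|_D\le\|x\|_D .\tag{11}$$

**Step 4: conclusion.** Suppose no triple satisfies (2) at time $t=2^{j-1}$. The vector $h$ is proportional to the rational vector $(P^t-P^{2t})e_i$. So the elements of $\Theta$ used in the proof of Claim 2 are rational. By Step 2, (9) and $\pi_k=d_k/\mathrm{vol}$, clearing denominators shows that $h$ is proportional to an integer vector $x$ of norm $e^{O(n^2\log n)}$.

Apply (11) to $x$ and to $e_i$, at the eigenvalues $\lambda_\pm$. This gives

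$$\frac{\omega_t(\lambda_-)}{\omega_t(\lambda_+)}=\frac{\|x^{\lambda_-}\|_D\,\|e_i^{\lambda_+}\|_D}{\|x^{\lambda_+}\|_D\,\|e_i^{\lambda_-}\|_D}\ge e^{-O(n^3\log n)} .$$

The least nonzero eigenvalue of $\Delta$ is at least $1/(\mathrm{diam}\cdot\mathrm{vol})\ge n^{-3}$ (Chung, 1997, Lemma 1.9). So $1-\lambda_+^t\ge1/(2n^3)$, and (10) yields

$$\frac{\omega_t(\lambda_-)}{\omega_t(\lambda_+)}\le2n^3\Big(\frac{\lambda_-}{\lambda_+}\Big)^t\le2n^3e^{-t/(2n^2)} .$$

The two bounds force $t=O(n^5\log n)$. At every larger time, some triple satisfies (2). ∎

## G Proof of Corollary 5.6

Consider the vectors $\ell$ with one entry equal to $1$ and all others in $(-1,0]$. No two are parallel, so the functions $|\langle\ell,\cdot\rangle|$ are linearly independent. Each $\bar f_G^{(0)}$ therefore has a unique expansion in these functions.

(a) Given two graphs, regard their coefficients as functions on $\mathbb R^n$, where $n$ is the larger size, and symmetrize there. This does not change expectations under i.i.d. inputs.

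Let $n_d$ be the number of nodes of degree $d$. In the expansion of $\bar f_G^{(0)}$, the vectors with $d+1$ nonzero entries have total coefficient $\frac12n_d\sqrt{d/\mathrm{vol}}$. We recover each $n_d/\sqrt{\mathrm{vol}}$, then $\sqrt{\mathrm{vol}}=\sum_dd\,n_d/\sqrt{\mathrm{vol}}$, and finally the number of nodes.

So the path $(0)$ separates graphs of different sizes, and Theorem 5.4 handles equal sizes. There are countably many pairs of graphs, and Lemma 4.1(b) applies to each.

(b) Let $G$ be non-flat. By Theorem 5.5 and linear duality, some finite combination of point values $\bar f_H^{(0,j)}(x)$ equals $\mathbf 1[H\cong G]$ for all unweighted $H$.

In the flat graphs, all nonzero entries of $A$ equal $1/(n-1)$, or all equal $1/\sqrt{m(n-m)}$ for some $1\le m\le n/2$. These numbers are distinct, so the corresponding functions $\bar f_H^{(0)}$ are linearly independent. We can thus match the invariant on flat graphs with first-order point values, and then correct it on the other graphs with the indicators above. Lemma 4.1(a) converts point values into averaged coefficients. ∎

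## H Proof of Corollary 5.7

The graphs in question correspond to the pairs $(A,v)$ in which $A$ is symmetric and nonnegative with zero diagonal, and

$$\|v\|=1,\qquad \min_kv_k\ge\varepsilon,\qquad Av=v,\qquad \|T-vv^{\mathsf T}\|\le1-\varepsilon .$$

These pairs form a compact semialgebraic set. Choose $j_0\ge1$ with $(1-\varepsilon)^{2^{j_0-1}}\le\frac12$, and put $J=j_0+N(n)$. Over the paths in the statement, define

$$\delta(G,G')=\max_{\mathbf j}\ \max_{\|x\|_\infty\le1}\big|\bar f_G^{\mathbf j}(x)-\bar f_{G'}^{\mathbf j}(x)\big| .$$

Both $\delta$ and $\mathrm d$ are continuous, and they are semialgebraic by the Tarski–Seidenberg theorem. By Theorem 5.4, $\delta=0$ implies $\mathrm d=0$.

The Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7) states that continuous semialgebraic functions $f,g$ on a compact semialgebraic set, with $f^{-1}(0)\subset g^{-1}(0)$, satisfy $|g|\le C|f|^\tau$ for some $C,\tau>0$. Hence $\mathrm d\le C\delta^\tau$. Finally, Lemma 4.1(a) bounds $\delta$ by $(2n)^n/n!$ times the largest difference of averaged coefficients in the statement. ∎
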